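# Interactive Diffusions without Logarithmic Cooling

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun and Garcia proposed to repel an annealing diffusion by the density gradient of another diffusion with constant noise, in order to lower the constant in the logarithmic cooling schedule. We show that logarithmic cooling is unnecessary when the repulsion gain depends on the density. We consider confining $C^2$ objectives on $\mathbb R^n$ whose minimum is an isolated critical value, and gains whose thresholds separate that value from the other critical values. For every ratio of time scales and every monotone schedule, the annealing diffusion converges in probability to the global minimizers if and only if its temperature has a divergent integral. With temperature $t^{-1/2}$, it converges almost surely and its failure probability is $\exp(-\Theta(\sqrt t))$. No monotone schedule improves this order. The criterion also holds for a variant that uses one sample path instead of the density. Finally, on the torus and with exact densities, we show that $m$ interacting diffusions reach accuracy $\delta$, at fixed confidence, in time $\exp(\tilde O(\delta^{-1/m}))$. With $O(\log^2(1/\delta))$ diffusions, the time is $\tilde O(\delta^{-n/2})$.

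**Keywords** Diffusions · Simulated annealing · Cooling schedules · Parallel computing

## 1 Introduction

In continuous time, simulated annealing is a gradient flow perturbed by a noise whose temperature tends to zero. It finds the global minimum of an objective $U$ when the temperature is $c/\log t$ with $c$ large enough, and it can be trapped when $c$ is below a critical depth [1–3]. Under such schedules, the available bounds on the failure probability decay like a power of $t$ [4].

Sun and Garcia [5] add a fast diffusion with constant noise and density $V_i$, and give the annealing process the extra drift $-k\nabla V_i$. Their main result, [5, Theorem 4.1], concerns the limit of infinitely separated time scales and a logarithmic schedule. Under a gap condition, it states that the annealing process concentrates on the minimizers of a modified objective, which lie in the basin of a global minimizer of $U$. The benefit claimed is a smaller constant in the schedule. They also ask what several interacting processes could achieve.

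In this paper, we replace the constant $k$ by a nonnegative gain $k(V_i)$. It cancels the gradient at intermediate densities and vanishes at the highest and lowest ones. We assume that $U$ is confining, that its minimum is an isolated critical value, and that the thresholds of the gain separate this value from the other critical values. We obtain the following results.

- For every ratio of time scales, the annealing process converges to the minimizers of $U$ itself if and only if its nonincreasing temperature has a divergent integral. In particular, temperature $1/t$ gives almost sure convergence. The same holds for a variant with two particles and no density (Theorem 4.1).
- Temperature $t^{-1/2}$ gives a failure probability $\exp(-\Theta(\sqrt t))$, and this order is optimal for the scheme (Theorem 5.1).

We also treat $m$ interacting diffusions on the torus, assuming only a bound $L$ on the Hessian and access to the densities. Up to logarithmic factors, the Arrhenius exponent $L/\delta$ is replaced by its $m$th root (Theorem 6.1 and Corollary 6.1).

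Flattening a landscape above a threshold is an existing idea, and our method builds on it. It appears in stochastic tunneling [6], in the annealing method of Fang, Qian and Gong [7], and in Choi's landscape modification [8]. The diffusion results in [7, 8] use logarithmic schedules with a reduced constant. Power-law schedules are obtained in [9] for finite spin systems. Algebraic rates are proved in [10] using the minimum value and the volumes of sublevel sets, and almost sure convergence is proved in [11] using the minimum value. Here, the normalization of a probability density locates the threshold, and the minimum value is not needed.

Density-dependent dynamics were studied by Bolte, Miclo and Villeneuve [12], who obtain polynomial cooling on the circle. Controlled annealing [13, 14] permits arbitrary schedules, but requires a velocity field that transports a prescribed curve of measures. Methods that exchange states [15], or restart from the best recorded state [16], converge quickly by relocating the process. Our processes have continuous paths, never compare objective values, and evaluate densities only at their current positions. To our knowledge, the exact cooling criterion, the optimal order and the trade-off in $m$ are new for interactive diffusions.

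Section 2 sets up the model. In Sect. 3, we bound the time needed to escape the local minima. Section 4 proves the cooling criterion, and Sect. 5 gives the speed of convergence. Section 6 treats several diffusions, and Sect. 7 concludes.

## 2 Framework

Let $U\in C^2(\mathbb R^n)$. Adding a constant to $U$ does not affect any process below, so we normalize $\min U=0$. In Sects. 2–5, we assume

$$\lim_{|x|\to\infty}U(x)=\lim_{|x|\to\infty}|\nabla U(x)|=\infty,\tag{1}$$

$$\limsup_{|x|\to\infty}\frac{\Delta U(x)}{|\nabla U(x)|^2}\le 0,\tag{2}$$

$$0<M:=\inf\{U(x):\nabla U(x)=0,\ U(x)>0\}<\infty.\tag{3}$$

Conditions (1) and (2) follow from the growth conditions of [5]. Condition (3) replaces their gap condition. It concerns all critical values, not only local minima, and is more restrictive in that respect. Given (1), it holds for every Morse or real-analytic function with a non-global critical point.

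The critical set is compact. Let $\bar M$ be the largest critical value. Following the gradient flow down to the compact set $\{|\nabla U|\le1\}$ shows that $U(x)\ge|x|-C$. Moreover, $\{U<h\}$ is connected for $h>\bar M$. Indeed, the flow preserves this set and carries any line segment into it in finite time.

In Sects. 2–5, the letters $c,C$ denote positive constants that may depend on all the data, but not on the time variables.

### 2.1 Interactive Diffusions

Fix $\epsilon,\sigma_i>0$ and independent Brownian motions $W_i,W_j$. Consider

$$\begin{cases}
dX_i=-\epsilon^{-2}\nabla U(X_i)\,dt+\epsilon^{-1}\sigma_i\,dW_i, & X_i(0)=\hat x_i,\\[2pt]
dX_j=-\nabla U(X_j)\,dt-k\big(V_i(t,X_j)\big)\nabla V_i(t,X_j)\,dt+\sigma_j(t)\,dW_j, & X_j(1)=\hat x_j,
\end{cases}\tag{4}$$

where $V_i(t,\cdot)$ is the density of $X_i(t)$. The model of [5] has constant $k$. We start $X_j$ at time $1$ because $X_i(0)$ has no density. Put

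$$T=\frac{\sigma_i^2}{2},\qquad \tau(t)=\frac{\sigma_j^2(t)}{2},\qquad \pi=\frac{e^{-U/T}}{Z},\qquad Z=\int e^{-U/T}dx.$$

By a *schedule* we mean a continuous, positive, nonincreasing function $\tau$ on $[1,\infty)$ that tends to zero.

Choose thresholds $v_1>v_2>v_3>v_4>0$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[v_3,v_2]$, and equal to $0$ outside $(v_4,v_1)$. Our gain is

$$k(v)=T\chi(v)/v.\tag{5}$$

We call the thresholds *admissible* if

$$v_1<1/Z,\qquad e^{-M/T}/Z<v_2,\qquad v_3<e^{-\bar M/T}/Z.\tag{6}$$

Thus $\pi>v_1$ at the global minimizers, and $v_3<\pi<v_2$ at all other critical points. Such thresholds exist for every $T$. At small noise, they can be chosen without knowing $Z$.

**Lemma 2.1** *Suppose that the set of global minimizers has measure zero. For all sufficiently small $T$, the thresholds $v_1=2$, $v_2=1$ and any $0<v_4<v_3<e^{-\bar M/T}$ are admissible.*

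*Proof* Dominated convergence gives $Z\to0$ as $T\downarrow0$. Also $Z\ge e^{-M/(2T)}\operatorname{vol}\{U\le M/2\}$, so $e^{-M/T}/Z\to0$. These two limits imply (6). □

If $V_i=\pi$, the drift of $X_j$ equals $-(1-\chi(\pi))\nabla U$. This suggests a variant that needs only the path of $X_i$. Let $\psi$ be a smooth, compactly supported probability density, and put $\psi_\rho=\rho^{-n}\psi(\cdot/\rho)$. Define

$$\hat V(t,x)=\frac1t\int_0^t\psi_\rho\big(x-X_i(s)\big)\,ds,\qquad
dX_j=-\big[1-\chi(\hat V(t,X_j))\big]\nabla U(X_j)\,dt+\sigma_j(t)\,dW_j.\tag{7}$$

### 2.2 The Modified Drift

We first record a standard consequence of the ground state transformation.

**Lemma 2.2** *There is $\lambda>0$ such that, for $t\ge1$ and every compact set $K$,*

$$|V_i(t,x)-\pi(x)|\le Ce^{-\lambda t}\sqrt{\pi(x)}\quad(x\in\mathbb R^n),\qquad \sup_K|\nabla(V_i/\pi)(t,\cdot)|\le C_Ke^{-\lambda t}.$$

*Proof* Conjugation by $\sqrt\pi$ turns the generator of $X_i$ into $-\epsilon^{-2}\mathcal H$, where

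$$\mathcal H=-T\Delta+Q,\qquad Q=\frac{|\nabla U|^2}{4T}-\frac{\Delta U}{2}.$$

By (1) and (2), $Q\to\infty$. Hence $\mathcal H$ has discrete spectrum, and its lowest eigenvalue $0$ is simple, with eigenfunction $\sqrt\pi$ [17, Chap. XIII]. Let $\Pi$ be the projection onto $\sqrt\pi$, and let $q_s$ be the kernel of $e^{-s\mathcal H}$.

Since $Q$ is bounded below, the Feynman–Kac formula bounds $q_s$ by $e^{Cs}$ times a Gaussian kernel. Thus $\sup_x\|q_{s_0}(x,\cdot)\|_2<\infty$ for $s_0=1/(4\epsilon^2)$. For $s\ge2s_0$,

$$\big|q_s(x,y)-\sqrt{\pi(x)\pi(y)}\big|=\big|\big\langle q_{s_0}(x,\cdot),(e^{-(s-2s_0)\mathcal H}-\Pi)\,q_{s_0}(y,\cdot)\big\rangle\big|\le Ce^{-cs}.$$

As $V_i(t,y)=\sqrt{\pi(y)/\pi(\hat x_i)}\;q_{t/\epsilon^2}(\hat x_i,y)$, the first estimate holds for $t\ge1/2$.

The function $f=V_i/\pi-1$ solves $\epsilon^2\partial_tf=T\Delta f-\nabla U\cdot\nabla f$. Interior Schauder estimates [18, Chap. 3] bound its first two space derivatives by its supremum on a slightly larger cylinder. This gives the second estimate. □

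**Lemma 2.3** *Let the thresholds be admissible, and let $b(t,x)$ be the drift of $X_j$ in (4). There are levels*

$$0<h_1<h_2<M\le\bar M<h_3<h_4$$

*and a time $t_0$ with the following properties.*

(D1) *For $t\ge1$, the field $b+\nabla U$ is continuous, uniformly bounded, locally Lipschitz in $x$, and zero outside a fixed compact set.*

(D2) *For $t\ge t_0$, we have $b=-a\nabla U+\xi$, with $0\le a\le1$ and $|\xi|\le Ce^{-\lambda t}$. Moreover, $a=0$ on $\{h_2\le U\le h_3\}$, while $a=1$ and $\xi=0$ on $\{U\le h_1\}\cup\{U\ge h_4\}$.*

*For sufficiently small $\rho$, the drift in (7) has the same properties for almost every path of $X_i$. In that case, $t_0$, the compact set and the constants depend on the path.*

*Proof* Put $\bar\pi(u)=e^{-u/T}/Z$. By (6), we can choose the levels so that

$$\bar\pi(h_1)>v_1,\qquad \bar\pi(h_2)<v_2,\qquad \bar\pi(h_3)>v_3,\qquad \bar\pi(h_4)<v_4.$$

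The inequalities are strict. So there is $\gamma>0$ such that $a=1-\chi(v)$ takes the values required in (D2) whenever $\|v-\pi\|_\infty\le\gamma$.

For (4), take

$$a=1-\chi(V_i),\qquad \xi=-T\chi(V_i)\nabla\log(V_i/\pi).$$

By Lemma 2.2, $V_i\le C\sqrt\pi$, so $\chi(V_i)$ is supported in a fixed compact set. On its support, $V_i/\pi\ge v_4Z$. Both properties now follow from Lemma 2.2 and the regularity noted in its proof.

For (7), take $a=1-\chi(\hat V)$ and $\xi=0$. Since $\pi$ is uniformly continuous, $\|\psi_\rho*\pi-\pi\|_\infty<\gamma/2$ for small $\rho$. By the ergodic theorem, the occupation measure of $X_i$ converges weakly to $\pi$ almost surely. The translates of $\psi_\rho$ are uniformly bounded and uniformly Lipschitz, so $\hat V(t,\cdot)\to\psi_\rho*\pi$ uniformly. This gives (D2). Up to time $t_0$, the support of $\hat V$ remains bounded, and (D1) follows. □

In Sects. 3–5, the thresholds are admissible and we use only (D1) and (D2). We write $X=X_j$ and $\mathcal L_t=\tau(t)\Delta+b(t,\cdot)\cdot\nabla$. For (7), we take $\rho$ as in Lemma 2.3 and condition on the path of $X_i$, unless stated otherwise.

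## 3 Escape from the Local Minima

In this section, we show that $X$ reaches a neighborhood of the global minimizers in a time that has an exponential tail on the clock $\int\tau$. We fix $\delta\in(0,h_1)$ and put $\theta=1/(2\tau(1))$.

### 3.1 A Lyapunov Function

**Lemma 3.1** *The process $X$ does not explode, and $\sup_{t\ge1}\mathbb E\,e^{\theta U(X(t))}<\infty$.*

*Proof* By (D1), (1) and (2), outside a fixed compact set we have

$$\mathcal L_te^{\theta U}=\theta e^{\theta U}\big[-(1-\theta\tau)|\nabla U|^2+\tau\Delta U\big]\le-e^{\theta U}.$$

Hence $\mathcal L_te^{\theta U}\le C-e^{\theta U}$ everywhere. Apply Itô's formula to $e^{t+\theta U(X(t))}$ and localize. □

The next lemma uses the chain of balls familiar from the strong maximum principle.

**Lemma 3.2** *Let $\Omega$ be open and connected, let $\omega\subset\Omega$ be open and nonempty, and let $K\subset\Omega\setminus\omega$ be compact. There is $w\in C_c^2(\Omega)$ with $\Delta w\le0$ outside $\omega$ and $\Delta w<0$ on $K$.*

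*Proof* Let $\mathcal C$ be the convex cone of functions $w\in C_c^2(\Omega)$ with $\Delta w\le0$ outside $\omega$. Consider the open set

$$O=\omega\cup\bigcup_{w\in\mathcal C}\{\Delta w<0\}.$$

Given a compact subset of $O\setminus\omega$, a finite sum of elements of $\mathcal C$ has negative Laplacian on it. It therefore suffices to prove that $O=\Omega$.

Suppose that $\bar B(y,r)\subset O$ and $\bar B(y,2r)\subset\Omega$. Put $z=(4r^2-|x-y|^2)_+$ and $N=2n+2$. Then

$$\Delta(-z^N)=-2Nz^{N-2}\big[2(N-1)|x-y|^2-nz\big]<0\qquad\text{for } r\le|x-y|<2r.$$

Choose $w\in\mathcal C$ with $\Delta w<0$ on $\bar B(y,r)\setminus\omega$. For large $A$, the function $Aw-z^N$ belongs to $\mathcal C$ and has negative Laplacian on $B(y,2r)\setminus\omega$. Thus $B(y,2r)\subset O$.

Any point of $\Omega$ is joined to $\omega$ by a path in $\Omega$. Repeating the argument along this path, with $r$ small and steps of length at most $r/2$, shows that the point belongs to $O$. □

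**Lemma 3.3** *There are $\mu>0$, $t_1\ge t_0$ and $\phi\in C^2(\mathbb R^n)$, with $1\le\phi\le Ce^{\theta U}$, such that*

$$\mathcal L_t\phi\le-\mu\tau(t)\phi+Ce^{-\lambda t}\qquad\text{on }\{U\ge\delta/2\},\quad t\ge t_1.\tag{8}$$

*Proof* Fix $\ell\in(h_2,M)$ and $\ell'\in(\bar M,h_3)$. The compact set

$$D=\{\delta/2\le U\le\ell\}\cup\{\ell'\le U\le h_4\}$$

contains no critical point. So we can choose an integer $N\ge3$ such that, on $D$,

$$N|\nabla U|^2>\Delta U,\qquad (N-1)|\nabla U|^2\ge\ell\,(\Delta U)_+.$$

Let $F$ be a $C^2$ function with $F'>0$, equal to $-e^{-Nu}$ for $u\le h_4$ and to $e^{\theta u}$ for large $u$. Let $G(u)=-(\ell-u)_+^N$. Then

$$\Delta F(U)=Ne^{-NU}\big(\Delta U-N|\nabla U|^2\big)<0\quad\text{on }D,$$

$$\Delta G(U)=N(\ell-U)_+^{N-2}\big[(\ell-U)\Delta U-(N-1)|\nabla U|^2\big]\le0\quad\text{on }\{U\ge\delta/2\}.$$

Take $w$ from Lemma 3.2 with $\Omega=\{U<h_3\}$, $\omega=\{U<\delta/2\}$ and $K=\{\ell\le U\le\ell'\}$. Set

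$$\phi=F(U)+A_1w+A_2G(U)+A_3,$$

and choose the positive constants in the following order.

1. Choose $A_1$ so that $\Delta(F(U)+A_1w)<0$ on $K$. Then $\Delta\phi\le-c$ on $\{\delta/2\le U\le h_4\}$, for every $A_2\ge0$.
2. Choose $A_2$ so that $\nabla\phi\cdot\nabla U\ge0$ on $\{\delta/2\le U\le h_2\}$. This is possible because $G'(U)|\nabla U|^2$ has a positive minimum there.
3. Choose $A_3$ so that $\phi\ge1$.

On $\{U\ge h_3\}$, we have $\phi=F(U)+A_3$, so $\nabla\phi\cdot\nabla U\ge0$ there too. Between the levels $h_2$ and $h_3$, we have $a=0$. Consequently,

$$\mathcal L_t\phi\le-c\tau(t)+Ce^{-\lambda t}\qquad\text{on }\{\delta/2\le U\le h_4\}.$$

Since $\phi$ is bounded on this set, (8) holds there for small $\mu$.

On $\{U\ge h_4\}$, we have $\mathcal L_t\phi=-F'(U)|\nabla U|^2+\tau\Delta F(U)$. This set contains no critical point, so (1) and (2) give

$$F'(U)|\nabla U|^2\ge c\phi,\qquad \Delta F(U)\le CF'(U)|\nabla U|^2.$$

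As $\tau(t)\to0$, (8) holds on this set for large $t$. □

### 3.2 The Escape Time

Let $H_s=\inf\{u\ge s:U(X(u))\le\delta/2\}$. We increase $t_1$ so that $\mu\tau(t_1)\le\lambda/2$.

**Theorem 3.1** *For $t_1\le s\le t$,*

$$\mathbb P(H_s>t)\le C\exp\Big(-\mu\int_s^t\tau(u)\,du\Big).$$

*Proof* Put $J(u)=\exp(\mu\int_s^u\tau)$. By (8), before time $H_s$ the process $J(u)\phi(X(u))$ has drift at most $CJ(u)e^{-\lambda u}\le Ce^{-\lambda u/2}$. Localization, Fatou's lemma and $\phi\ge1$ give

$$J(t)\,\mathbb P(H_s>t)\le\mathbb E\,\phi(X(s))+C.$$

By Lemma 3.1, the right side is bounded uniformly in $s$. □

## 4 Global Asymptotic Behavior

We next show that $X$ rarely leaves the global wells. We then bound from below the probability that it stays away from them.

**Lemma 4.1** *Let $s$ be sufficiently large, and let $s\le t'\le\infty$. The probability that $U(X(u_1))\le\delta/2$ and $U(X(u_2))>\delta$ for some $s\le u_1<u_2\le t'$ is at most*

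$$C\Big(e^{-c/\tau(s)}+\int_s^{t'}e^{-c/\tau(u)}du\Big).$$

*Proof* On $S=\{\delta/2\le U\le\delta\}$, we have $b=-\nabla U$ and $|\nabla U|\ge c$. Hence there is $\kappa>0$ such that $\mathcal L_uU\le-\kappa$ on $S$ for large $u$. Put $\gamma=\min\{\kappa,\delta/5\}$ and

$$I(u)=\int_s^u\mathbf 1_S(X)\,\sigma_j\nabla U(X)\cdot dW_j.$$

For an integer $l\ge0$, the quadratic variation of $I$ over $[s+l,s+l+1]$ is at most $C\tau(s+l)$. By the exponential martingale inequality, its oscillation over this interval exceeds $\gamma$ with probability at most $2e^{-c/\tau(s+l)}$. Since $\tau$ is nonincreasing, the sum of these probabilities over $s+l\le t'$ satisfies the stated bound.

Suppose that all these oscillations are at most $\gamma$ and that the event in the lemma occurs. Then there is an interval, of some length $d$, during which $X$ stays in $S$ and $U(X)$ passes from $\delta/2$ to $\delta$. It is covered by at most $d+2$ of the unit intervals. Itô's formula gives

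$$\delta/2\le-\kappa d+\gamma(d+2)\le2\delta/5,$$

which is a contradiction. □

Combining Theorem 3.1 and Lemma 4.1, we obtain, for large $s$ and $s\le t\le t'\le\infty$,

$$\mathbb P\Big(\sup_{t\le u\le t'}U(X(u))>\delta\Big)\le C\Big(e^{-\mu\int_s^t\tau}+e^{-c/\tau(s)}+\int_s^{t'}e^{-c/\tau(u)}du\Big).\tag{9}$$

**Lemma 4.2** *There is $t_2$ such that, for $s\ge t_2$ and $s\le t\le\infty$,*

$$\mathbb P\Big(\inf_{s\le u\le t}U(X(u))\ge h_2\Big)\ge c\exp\Big(-\frac{C}{\tau(s)}-C\int_s^t\tau(u)\,du\Big).$$

*Proof* Choose a ball $B(z,3r)\subset\{h_2<U<h_3\}$. By Lemma 3.1, there is a compact set $K$ with $\mathbb P(X(s-1)\in K)\ge1/2$ for all $s\ge2$.

Condition on $X(s-1)=x\in K$. Let $g$ be the path of constant velocity from $x$ at time $s-1$ to $z$ at time $s$. Let $E$ be the event that $|X-g|<r$ throughout $[s-1,s]$. By Girsanov's theorem, there is a measure $\mathbb Q$ under which the drift of $X$ is changed to $\dot g$ until $|X-g|$ reaches $r$ or time $s$ is reached.

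The drifts are bounded in this tube, uniformly in $x$ and $s$. Hence the relative entropy satisfies $\operatorname{Ent}(\mathbb Q\mid\mathbb P)\le C/\tau(s)$. Also $\mathbb Q(E)\ge c$, since a Brownian motion stays in $B(0,r)$ up to time $2\tau(1)$ with positive probability. The entropy inequality

$$\mathbb Q(E)\log\frac1{\mathbb P(E)}\le\operatorname{Ent}(\mathbb Q\mid\mathbb P)+\log2$$

therefore gives, after removing the conditioning, $\mathbb P(|X(s)-z|<r)\ge ce^{-C/\tau(s)}$.

Inside $B(z,3r)$, the drift equals $\xi$. For large $s$, we have $\int_s^\infty\|\xi(u,\cdot)\|_\infty\,du<r$. Thus $X$ remains in this ball during $[s,t]$ if $|X(s)-z|<r$ and

$$\sup_{s\le u\le t}\Big|\int_s^u\sigma_j\,dW_j\Big|\le r.$$

The last event is independent of $X(s)$. By the Brownian small-ball estimate, its probability is at least $c\exp(-C\int_s^t\tau)$. □

We can now state the main result.

**Theorem 4.1** *Assume (1)–(3) and (6). Let $\epsilon>0$, the initial points and the schedule $\tau=\sigma_j^2/2$ be arbitrary. Let $X_j$ be given by (4) with the gain (5), or by (7) with $\rho$ sufficiently small. Then the following statements hold, without conditioning in either case.*

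(a) *$U(X_j(t))\to\min U$ in probability if and only if*

$$\int_1^\infty\sigma_j^2(t)\,dt=\infty.\tag{10}$$

(b) *If (10) holds and $\sigma_j^2(t)\log t\to0$, then the convergence is almost sure.*

(c) *If (10) fails, then with positive probability $U(X_j(t))\ge\min U+h_2$ for all large $t$.*

*Proof* Suppose that (10) holds, and fix $A>0$. For large $t$, define $s=s(t)$ by $\int_s^t\tau=A$. Then $s(t)\to\infty$, and

$$\int_s^te^{-c/\tau(u)}du\le A\sup_{u\ge s}\frac{e^{-c/\tau(u)}}{\tau(u)}\longrightarrow0.$$

Taking $t'=t$ in (9) gives $\limsup_t\mathbb P(U(X(t))>\delta)\le Ce^{-\mu A}$. Since $A$ and $\delta\in(0,h_1)$ are arbitrary, we obtain convergence in probability.

If also $\tau(t)\log t\to0$, then $\int_1^\infty e^{-c/\tau(u)}du<\infty$ for every $c>0$. Take $t'=\infty$ in (9), let $t\to\infty$, and then let $s\to\infty$. This gives $\mathbb P(\limsup_tU(X(t))>\delta)=0$ and proves (b).

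If (10) fails, Lemma 4.2 with $t=\infty$ proves (c), and hence the necessity in (a).

For (7), these arguments apply to almost every path of $X_i$. Integration over that path, with dominated convergence in (a), gives the unconditional statements. □

By (1), convergence of $U(X_j(t))$ to $\min U$ is equivalent to convergence of $X_j(t)$ to the set of global minimizers. Part (b) covers $\sigma_j^2(t)=ct^{-\alpha}$ for every $c>0$ and $0<\alpha\le1$.

## 5 Speed of Convergence

The first term in (9) favors slow cooling, while the other two favor fast cooling. They balance at $\tau(t)=t^{-1/2}$.

**Theorem 5.1** *Assume (1)–(3) and (6), and let $X_j$ be given by (4) and (5).*

(a) *If $\tau(t)=\tau(1)\,t^{-\alpha}$ with $0<\alpha<1$, then for every $\delta>0$ and all $t\ge1$,*

$$\mathbb P\Big(\sup_{u\ge t}U(X_j(u))>\min U+\delta\Big)\le C\exp\big(-c\,t^{\min\{\alpha,1-\alpha\}}\big).$$

(b) *For every schedule, every $\delta\in(0,h_2)$ and all large $t$,*

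$$\mathbb P\big(U(X_j(t))>\min U+\delta\big)\ge c\exp(-C\sqrt t).$$

*For (7) with small $\rho$, both bounds hold conditionally on $X_i$, with constants depending on its path.*

*Proof* For (a), we may assume that $\delta<h_1$ and that $t$ is large. Apply (9) with $s=t/2$ and $t'=\infty$. The first term is at most $Ce^{-ct^{1-\alpha}}$, and the other two are at most $Ce^{-ct^\alpha}$.

For (b), let $t\ge t_2$ be so large that $t^{-1/2}<\tau(t_2)$. Put

$$s=\max\{u\in[t_2,t]:\tau(u)\ge t^{-1/2}\}.$$

Then $1/\tau(s)\le\sqrt t$ and $\int_s^t\tau\le\sqrt t$. Apply Lemma 4.2. □

### 5.1 Discussion

The dependence of the gain on the density is essential. With constant $k$, in the limit $\epsilon\downarrow0$ used in [5], the second diffusion anneals in the potential $f(U)$, where

$$f(u)=u+kZ^{-1}e^{-u/T}.$$

This function is strictly convex, and the argument of [5] places its minimum on $[0,\infty)$ below the values of all non-global local minima. Hence $f'>0$ at those values. Every nondegenerate non-global local minimum of $U$ is then also one of $f(U)$. The proof of Lemma 4.1, applied in such a well, shows that the process stays there forever with positive probability whenever $\tau(t)\log t\to0$.

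The constants in Theorem 5.1 depend on the relaxation time of $X_i$, which may be exponentially large in $1/T$. We now show how additional diffusions avoid such a waiting time.

## 6 Several Interactive Diffusions

In this section, the domain is the torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. We assume only that $U\in C^2(\mathbb T^n)$ and $\|\nabla^2U\|\le L$ in operator norm, with $L>0$. Again $\min U=0$, and $x_*$ denotes a minimizer. Constants $C_n,c_n$ depend only on $n$.

Fix $m\ge1$, $p>1$ and $\eta\in(0,1)$. Put

$$\vartheta=\eta^{1/p},\qquad a(v)=\min\{1,(2v/\vartheta-1)_+\}.$$

For $l=1,\dots,m$, let $X_l(0)$ be uniform and define recursively

$$dX_l=-\frac{p^l}{L}A_l(t,X_l)\nabla U(X_l)\,dt+\sqrt2\,dW_l,\qquad A_l=\prod_{q<l}a(V_q),\tag{11}$$

where $V_q$ is the density of $X_q$ and $A_1=1$. As in (7), a low density switches off the gradient. All processes have the same noise and use the same clock. The drifts are bounded, so (11) is well posed, and each $V_l$ is a bounded weak solution of its Fokker–Planck equation.

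A ladder of truncated energies with one-way interaction also underlies the equi-energy sampler [19]. That method truncates at low energies and moves by jumps. In (11), the truncation is at high energies, and the densities determine its levels.

Set

$$\beta=p^m,\qquad S=(2\beta)^{n/2},\qquad R=(2S)^p/\eta.$$

**Lemma 6.1** *There are positive $C^1$ probability densities $\pi_1,\dots,\pi_m$ such that*

$$\nabla\log\pi_l=-\frac{p^l}{L}\bar A_l\nabla U,\qquad \bar A_l=\prod_{q<l}a(\pi_q).\tag{12}$$

*They satisfy*

$$\max\pi_l\le S,\qquad \frac{\max\pi_l}{\min\pi_l}\le R,\qquad \pi_m\le\max\{\eta,\,Se^{-\beta U/L}\}.$$

*Proof* Define $\Phi$ on $(0,\infty)$ by $\Phi(\vartheta)=\eta$ and $\Phi'(v)/\Phi(v)=p\,a(v)/v$. This function is nondecreasing, equals $v^p$ for $v\ge\vartheta$, and satisfies $\Phi(v)\ge\max\{v,\vartheta/2\}^p$. Put

$$\pi_1\propto e^{-pU/L},\qquad \pi_{l+1}=\Phi(\pi_l)/Z_{l+1},\qquad Z_{l+1}=\int\Phi(\pi_l).$$

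Jensen's inequality gives $Z_{l+1}\ge\int\pi_l^p\ge1$. The identity $\nabla\log\pi_{l+1}=p\,a(\pi_l)\nabla\log\pi_l$ proves (12).

By induction, $\log\pi_l$ is a function of $U$ with derivative in $[-p^l/L,0]$. Thus $\pi_l$ is maximal at $x_*$. Since $U(x)\le L|x-x_*|^2/2$, we also have

$$\pi_l(x)\ge\pi_l(x_*)\,e^{-\beta|x-x_*|^2/2}.$$

Integration over the cube of side $\beta^{-1/2}$ centered at $x_*$ gives $\pi_l(x_*)\le\beta^{n/2}e^{n/8}\le S$.

For $l\ge2$, the ratio $\max\pi_l/\min\pi_l$ is therefore at most $\Phi(S)/(\vartheta/2)^p=R$. For $l=1$, it is at most $e^{pn/8}\le R$, because $U\le Ln/8$.

Finally, if $\pi_l(x)<\vartheta$, then $\pi_{l+1}(x)\le\eta<\vartheta$. So either $\pi_m(x)\le\eta$, or $\pi_q(x)\ge\vartheta$ for every $q<m$. In the second case, $\Phi$ acts as the $p$th power at every stage, both at $x$ and at $x_*$. Hence $\pi_m(x)=\pi_m(x_*)e^{-\beta U(x)/L}$. □

**Theorem 6.1** *Let $U\in C^2(\mathbb T^n)$ satisfy $\|\nabla^2U\|\le L$, and consider (11). For every $\delta>0$ and every $t\ge C_n\,mR\log(mR)$,*

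$$\mathbb P\big(U(X_m(t))>\min U+\delta\big)\le2\eta+(2\beta)^{n/2}e^{-\beta\delta/L}.$$

*Proof* We first bound the densities. Since $\nabla U(x_*)=0$, we have $|\nabla U|\le L\sqrt n/2$. So every drift in (11) is bounded by $\beta\sqrt n/2$. The heat semigroup on the torus satisfies

$$\|e^{h\Delta}\|_{L^1\to L^\infty}\le C_nh^{-n/2}\quad(0<h\le1),\qquad \|e^{u\Delta}\operatorname{div}\|_{L^\infty\to L^\infty}\le C_nu^{-1/2}.$$

Let $N(t)=\sup_{u\le t}\|V_l(u,\cdot)\|_\infty$. Apply Duhamel's formula over intervals of length $h$, using $V_l(0,\cdot)=1$ for times before $h$. This gives

$$N(t)\le C_nh^{-n/2}+C_n\beta\sqrt h\,N(t).$$

Taking $h=c_n\beta^{-2}$ yields $V_l\le C_n\beta^n$ at all times.

Next, put

$$f_l=V_l/\pi_l,\qquad y_l=\int(f_l-1)^2\pi_l,\qquad \xi_l=\frac{p^l}{L}(A_l-\bar A_l)\nabla U.$$

By (12), $\partial_tV_l=\operatorname{div}(\pi_l\nabla f_l+V_l\xi_l)$. The energy identity and Young's inequality give, for almost every $t$,

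$$y_l'\le-\int\pi_l|\nabla f_l|^2+\int\frac{V_l^2|\xi_l|^2}{\pi_l}.$$

The uniform measure on $\mathbb T^n$ has Poincaré constant at most $1$. Comparing $\pi_l$ with it, as in the Holley–Stroock perturbation argument, gives $\int\pi_l|\nabla f_l|^2\ge y_l/R$.

The function $a$ is $(2/\vartheta)$-Lipschitz with values in $[0,1]$. Therefore

$$|\xi_l|^2\le n\beta^2\vartheta^{-2}m\sum_{q<l}(V_q-\pi_q)^2.$$

Lemma 6.1 gives $\int(V_q-\pi_q)^2\le Sy_q$ and $1/\pi_l\le R$. Moreover, $\beta^{2n+2}\le R^8$, $\vartheta^{-1}\le R$ and $S\le R$. It follows that

$$y_l'\le-\frac{y_l}{R}+G\sum_{q<l}y_q,\qquad G=C_nmR^{12}\ge1.$$

Let $\zeta=1/(4GR)$ and $Y=\sum_{l=1}^m\zeta^{l-1}y_l$. Summing the inequalities gives

$$Y'\le-\frac YR+2G\zeta Y=-\frac{Y}{2R}.$$

Since $y_l(0)\le R$, we have $Y(0)\le2R$. Hence

$$y_m(t)\le2R\,(4GR)^m\,e^{-t/(2R)}.$$

As $R\ge2$, this is at most $R^{-2}\le\eta^2$ once $t\ge C_nmR\log(mR)$. Then $\|V_m-\pi_m\|_1\le\sqrt{y_m}\le\eta$. The last bound in Lemma 6.1 completes the proof. □

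**Corollary 6.1** *In the setting of Theorem 6.1, let $0<\delta\le L/2$ and $0<\eta\le1/2$. Choose*

$$\beta=C_n\frac L\delta\log\frac{L}{\delta\eta},\qquad p=\beta^{1/m},$$

*with $C_n$ sufficiently large. Then $\mathbb P(U(X_m(t))>\min U+\delta)\le3\eta$ in each of the following cases, where $C_n'$ depends only on $n$:*

(a) *$m\ge1$ is arbitrary and $t\ge m^2\eta^{-2}\exp\big(C_n'\,\beta^{1/m}\log\beta\big)$;*

(b) *$m=\lceil\log^2\beta\rceil$ and $t\ge C_n'\,\eta^{-1}\beta^{n/2}\log^2\beta\,\log(\beta/\eta)$.*

*Proof* Put $\Lambda=L/(\delta\eta)\ge4$. For large $C_n$, we have $\beta\ge e$ and

$$(2\beta)^{n/2}e^{-\beta\delta/L}\le(2C_n\Lambda^2)^{n/2}\Lambda^{-C_n}\le\Lambda^{-1}\le\eta.$$

It remains to bound the time in Theorem 6.1. For (a), use $mR\log(mR)\le m^2R^2$ and $\log(\eta R)\le C_n'\,p\log\beta$. For (b), we have $p\le e^{1/\log\beta}\le1+2/\log\beta\le3$. Thus $\beta^p\le e^2\beta$, and $R\le C_n'\beta^{n/2}/\eta$. □

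### 6.1 Discussion

At fixed confidence, the low-temperature estimates of [16] give a time of order $\exp(CE/\delta)$ for standard annealing, where $E$ is the dominant barrier. Running $m$ independent Langevin diffusions divides the exponent by $m$. In Corollary 6.1(a), the exponent is of order $(L/\delta)^{1/m}$, up to logarithms. Two diffusions already give $\exp(\tilde O(\sqrt{L/\delta}))$. Neither bound in the corollary involves the barriers or a gap.

Rescaling time so that the drift is at most $|\nabla U|$, as in (4), multiplies these times by $\beta/L$. They measure diffusion time in the model of [5], where densities are available, and do not include the cost of estimating the densities. In part (b), the order $(L/\delta)^{n/2}$ is also the number of points in a grid that guarantees accuracy $\delta$. Polynomial bounds are known for other schemes that use objective values, such as adaptive variance [20] and, under nondegeneracy conditions, sequential Monte Carlo [21].

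## 7 Conclusions

A density-dependent gain removes the logarithmic restriction on cooling for the interactive diffusions of Sun and Garcia. Under (1)–(3), with admissible thresholds and a monotone schedule, convergence to the global minimizers is equivalent to $\int\sigma_j^2\,dt=\infty$. The best order of the failure probability is $\exp(-\Theta(\sqrt t))$. No separation of time scales is required, and one sample path can replace the density. On the torus, $m$ diffusions with access to densities reduce the Arrhenius exponent to its $m$th root, up to logarithms.

Two questions remain open. We do not know whether the root $1/m$ is optimal among one-way interactions. It would also be useful to prove Theorem 6.1 with occupation measures in place of densities, and to bound the total computational cost.
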